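# PENALTY THRESHOLDS FOR SADDLE POINT AVOIDANCE OF THE ADMM ON SMOOTH NONCONVEX CONSENSUS PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hong, Luo and Razaviyayn proved that the alternating direction method of multipliers (ADMM), with randomized or essentially cyclic block selection, has only stationary limit points on nonconvex consensus problems when the penalty $\rho$ is large. We determine how large $\rho$ must be for the same algorithm to avoid strict saddle points as well. Let $K\ge2$ agents hold $C^2$ costs with Hessian eigenvalues in $[-\mu,L]$, $0<\mu\le L$, and with sum bounded below. Suppose there is no regularizer or constraint, and that blocks are selected independently of the starting point. If
$$\rho>\max\{L,\ \mu+\sqrt{\mu^2+\mu L}\},$$
the classical ADMM converges to a strict saddle only from a null set of starting points. In dimension two or more this bound cannot be lowered. In those dimensions the worst-case threshold is of exact order $\min\{K,T\}L$ for essentially cyclic rules of period $T$, and of exact order $KL$ for randomized rules. With a convex constraint no penalty suffices. However, under essentially cyclic rules, summable independent errors with densities restore avoidance of those saddles near which the proximal map is smooth.

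## 1. INTRODUCTION

We study the minimization of a sum of $K\ge 2$ smooth, possibly nonconvex costs $g_k$ and a convex term $h$ over a closed convex set $X\subseteq\mathbb R^n$:
$$\min_{x\in X}\ f(x):=\sum_{k=1}^K g_k(x)+h(x). \tag{1.1}$$
Giving agent $k$ a copy $x_k$ of $x$ and imposing $x_k=x$ leads to the augmented Lagrangian
$$\mathcal L(\{x_k\},x;y)=h(x)+\sum_{k=1}^K\Big(g_k(x_k)+\langle y_k,x_k-x\rangle+\frac{\rho_k}2|x_k-x|^2\Big).$$
The flexible ADMM of Hong, Luo and Razaviyayn [1] is the following.

> **Algorithm 1. The flexible ADMM for problem (1.1)**
>
> Iteration $t+1$ uses a set $\mathcal C^{t+1}\subseteq\{0,\dots,K\}$, with $\mathcal C^1=\{0,\dots,K\}$.
>
> If $0\in\mathcal C^{t+1}$, the server computes $x^{t+1}=\arg\min_{x\in X}\mathcal L(\{x_k^t\},x;y^t)$.
>
> Each agent $k\in\mathcal C^{t+1}\setminus\{0\}$ then computes
> $$x_k^{t+1}=\arg\min_u\ g_k(u)+\langle y_k^t,u\rangle+\tfrac{\rho_k}2|u-x^{t+1}|^2,\qquad y_k^{t+1}=y_k^t+\rho_k(x_k^{t+1}-x^{t+1}).$$
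> All other variables keep their values.

The main theorem of [1] says that, for large penalties, all limit points are stationary. Themelis and Patrinos [2] widened the penalty range for full updates, and partial participation is studied further in [3, 4]. These results do not exclude convergence to a saddle point.

The usual way to exclude saddles combines the center-stable manifold theorem with local invertibility of the iteration map [5]. It has been applied to gradient ADMM [6], to ADMM with Bregman proximal terms [7], and to Douglas–Rachford splitting with smooth terms [8] or with damping [9]; see also [10]. Time-varying iterations are treated in [11, 12], for maps under which preimages of null sets are null. Algorithm 1 lacks this property for every penalty. Where the Hessians of the $g_k$ vanish, one full iteration has rank $n$ on a state space of dimension $nK$. We know of no earlier saddle avoidance theorem for Algorithm 1 itself.

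We show that this loss of rank can send an open set of starting points to a strict saddle, even under the assumptions of [1]. For $h=0$ and $X=\mathbb R^n$ we find the penalty that prevents this. The threshold is exact for the classical ADMM, and is determined up to absolute constants for both flexible rules. Above it, the guarantee covers degenerate and nonisolated saddles. It also covers the usual initialization, with zero multipliers and one common random point, although such starting points form a null subset of the state space.

The proofs borrow several ideas. Cones defined by quadratic forms are a classical tool of hyperbolic dynamics [13]. The Hessian serves as a Lyapunov function for linearized coordinate steps in [5], two coupled runs are compared in [14], and changing derivatives along an orbit without moving it goes back to Franks [15]. What is new is the choice of cones, the averaging inequality behind one of them, and the matching counterexamples.

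## 2. THE NONCONVEX CONSENSUS PROBLEM

We use the two selection rules of [1].

1. *Randomized rule.* Given the past, each index belongs to $\mathcal C^{t+1}$ with probability at least $p_{\min}>0$.
2. *Period-$T$ essentially cyclic (EC) rule.* Every index is selected in any $T$ consecutive iterations. The case $T=1$ is the classical ADMM.

Throughout, the schedule $(\mathcal C^t)$ is chosen independently of the starting point.

**Assumption A.**

A1. Each $g_k$ is $C^2$ and $-\mu_kI\preceq\nabla^2g_k\preceq L_kI$, where $0<\mu_k\le L_k$. The sum of $h$ and the indicator of $X$ is proper, closed and convex.

A2. $\rho_k>\max\{L_k,2\mu_k\}$ for all $k$.

A3. $f$ is bounded below on $X$.

Put $R=\sum_k\rho_k$, $w_k=\rho_k/R$, $w=\min_kw_k$, and
$$\alpha=\max_k\frac{\mu_k}{\rho_k-\mu_k},\qquad \beta=\max_k\frac{L_k}{\rho_k+L_k},\qquad \varepsilon=\max\{\alpha,\beta\}.$$
Under A2 we have $\alpha<1$ and $\beta<1/2$.

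**Assumption B.** One of the following holds.

B1. The rule is EC with $T=1$, and $\alpha+\beta<1$.

B2. The rule is EC with period $T$, and $\varepsilon\le 1/(400T)$.

B3. Either rule is used, and $\varepsilon<w/12$.

Three comments are in order.

- The condition $\rho_k(\rho_k-\mu_k)>2L_k^2$ of [1] implies A2.
- The iterates depend on the starting point only through $y^0$ and $\xi:=\sum_kw_k(x_k^0+y_k^0/\rho_k)$. If $y^0=0$ and all $x_k^0$ coincide, then $\xi$ is their common value.
- Let $g=\sum_kg_k$ and $p(r)=\arg\min_{x\in X}h(x)+\frac R2|x-r|^2$. The stationary points are the fixed points of $x\mapsto p(x-\nabla g(x)/R)$. We call such a point $x^*$ a *strict saddle* if $p$ is $C^1$ near $x^*-\nabla g(x^*)/R$ and the Jacobian of this map at $x^*$ has a real eigenvalue larger than one. For $h=0$ and $X=\mathbb R^n$, this says that $\nabla^2f(x^*)$ has a negative eigenvalue. In general it includes the active strict saddles of [10].

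Our main result is part 2 of the next theorem.

**Theorem 2.1.** *Let $h=0$ and $X=\mathbb R^n$, let Assumptions A and B hold, and fix any $y^0$. The following statements hold surely for the EC rule and almost surely for the randomized rule.*

1. *For every $\xi$, we have $x_k^t-x^t\to0$ and $\nabla f(x^t)\to0$.*
2. *For Lebesgue almost every $\xi\in\mathbb R^n$, the sequence $x^t$ does not converge to a strict saddle.*
3. *Suppose also that $f$ is coercive, and that its stationary points are isolated, or all $g_k$ are semialgebraic, or all $g_k$ are real analytic. Then $x^t$ converges. For almost every $\xi$, its limit $x^*$ satisfies $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq0$.*

For the converse, let $h=0$, $X=\mathbb R^n$, $n\ge2$, $0<\mu\le L$ and $\rho_k=\rho>\mu$. Say that the algorithm *can be trapped* if there exist:

- $C^\infty$ costs with coercive sum that satisfy A1 with $\mu_k=\mu$ and $L_k=L$;
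- an open set of starting points $(\{x_k^0\},y^0)$, containing one with $y^0=0$ and $x_1^0=\dots=x_K^0$, from all of which $x^t$ converges to one nondegenerate strict saddle.

Define
$$\rho^*=\max\{L,\ \mu+\sqrt{\mu^2+\mu L}\}.$$

**Theorem 2.2.** *In this setting there is an absolute constant $c_0>0$ such that the following hold for every $K\ge2$.*

1. *If $\rho<\rho^*$, the classical ADMM can be trapped.*
2. *If $\rho<c_0\min\{K,T\}L$, the algorithm can be trapped under some period-$T$ EC schedule.*
3. *If $\rho<\max\{\rho^*,c_0KL\}$, it can be trapped with positive probability when indices are selected independently with any fixed probability in $(0,1)$.*

With common constants, A2 and B1 together say that $\rho>\rho^*$. Moreover $\varepsilon\le L/(\rho-L)$ for $\rho>L$. This gives the following summary.

**Corollary 2.1.** *Let $n\ge2$, $h=0$, $X=\mathbb R^n$ and $\rho_k=\rho$. Let $\bar\rho$ be the least number such that part 2 of Theorem 2.1 holds for all $\rho>\bar\rho$, all costs satisfying A1 and A3 with constants $\mu,L$, and all rules of a given type. Then:*

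| Rule | Threshold |
|---|---|
| classical | $\bar\rho=\rho^*$ |
| EC, period $T$ | $c_0\min\{K,T\}L\le\bar\rho\le(1+\min\{12K,400T\})L$ |
| randomized | $c_0KL\le\bar\rho\le(1+12K)L$ |

For example, when $\mu=L$ the theorem of [1] applies for $\rho>2L$, whereas the classical threshold for saddle avoidance is $(1+\sqrt2)L$.

Theorem 2.1 does not extend to general $h$ and $X$, whatever the penalty (Remark 5.1). Arbitrarily small errors repair this.

**Theorem 2.3.** *Let Assumption A hold, and let the rule be EC or let B3 hold. Suppose that an agent $k$ selected at iteration $t$ uses $x^t+\zeta_k^t$ in place of $x^t$ in both of its updates. Suppose the $\zeta_k^t$ have densities, are independent of each other and of the schedule, and satisfy $\sum_{k,t}|\zeta_k^t|<\infty$ almost surely. Then, from every fixed starting point, almost surely $x_k^t-x^t\to0$, all limit points are stationary, and $x^t$ does not converge to a strict saddle.*

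**Remark 2.1.** We do not decide the case $\rho=\rho^*$. The counterexamples are $C^\infty$ but not analytic, so sharpness refers to the class A1. The first-order conclusions rest on known descent arguments [1, 2], which we include for completeness.

## 3. CONVERGENCE ANALYSIS

In this section Assumption A holds, and the rule is EC or B3 holds. We fix a schedule that selects every index infinitely often, as the randomized rule does almost surely. The errors $\zeta$ are summable and may be zero.

### 3.1. Reformulation and first-order convergence

After the first iteration, $y_k=-\nabla g_k(x_k)$. Put $v_k=\nabla g_k(x_k)/\rho_k$ and $s_k=x_k+v_k$. Since $\rho_k>\mu_k$, the map $x_k\mapsto s_k$ is a $C^1$ diffeomorphism of $\mathbb R^n$. Thus $v_k=V_k(s_k)$, where $V_k$ is the gradient of the Moreau envelope
$$m_k(s)=\min_u\ g_k(u)/\rho_k+\tfrac12|u-s|^2.$$
With $H=\nabla^2g_k(x_k)/\rho_k$ we have $\nabla V_k=H(I+H)^{-1}$. This matrix is symmetric with spectrum in $[-\alpha,\beta]$, and we call any such matrix *admissible*.

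The first iteration gives $x^1=p(\xi)$ and $s_k^1=x^1-y_k^0/\rho_k+\zeta_k^1$. All later steps have the form
$$\text{server: } x\leftarrow p(r(s)),\qquad \text{agent }k:\ s_k\leftarrow x+V_k(s_k)+\zeta, \tag{3.1}$$
where $r(s)=\sum_kw_k(s_k-2V_k(s_k))$.

A *round* consists of a server step and all agent steps before the next server step. We group the rounds after the first into *epochs*. Each epoch is a shortest string of consecutive rounds in which every agent moves. Under the EC rule, an epoch has at most $T$ rounds and $2T$ iterations. Let $s^{(j)}$ be the state at the start of epoch $j\ge1$.

Write $\|d\|=\max_k|d_k|$ for $d\in(\mathbb R^n)^K$. Constants $c,C>0$ may change from line to line, but never depend on the epoch or on the particular schedule.

**Lemma 3.1.** *Along an initial part of an epoch, let a vector $z$ be reset at the server steps, and let $d_k$ be reset at the steps of agent $k$. Suppose the new values satisfy*
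$$|z|\le\sum_kw_k|d_k|+2\varepsilon\|d\|+\eta,\qquad |d_k^+|\le|z|+\varepsilon|d_k|+\eta .$$
*Then $\|d\|\le C(\|d^0\|+\eta)$ throughout, where $d^0$ is the initial value.*

**Proof.** Under the EC rule the number of steps is bounded, and the claim is immediate. Under B3, let $D$ be the largest value of $\|d\|$, and suppose $D>\|d^0\|$. At each server step of an epoch some agent has not yet moved. Hence
$$D\le(1-w)D+w\|d^0\|+3\varepsilon D+2\eta .$$
The claim follows because $3\varepsilon<w/4$. ∎

Define the residual $E_k(s)=p(r(s))+V_k(s_k)-s_k$. An agent step changes $s_k$ by $\Delta+\zeta$, where $\Delta=x-x_k$.

**Lemma 3.2.** *Let an epoch start at $s$, and let $\delta$ be the largest value of $|\Delta|+|\zeta|$ in it. Then every state $s'$ of the epoch satisfies $\|E(s)\|+\|s'-s\|\le C\delta$.*

**Proof.** The map $p$ is nonexpansive and each $V_k$ is $\varepsilon$-Lipschitz. So Lemma 3.1 applies to $d=s'-s$ and $z=x-p(r(s))$, with $d^0=0$ and $\eta=\delta+\max|E_k(s)|$. The maximum is over the agents that have moved so far.

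At the first move of agent $k$ we have $\Delta=z+E_k(s)$. Thus $|E_k(s)|$ is at most $\delta$ plus three times the largest earlier value of $\|d\|$. Induction over the $K$ first moves completes the proof. ∎

**Lemma 3.3.** *We have $x_k^t-x^t\to0$, $x^{t+1}-x^t\to0$ and $x^t-p(x^t-\nabla g(x^t)/R)\to0$, and $f(x^t)$ is bounded. Without errors, $\mathcal L$ is nonincreasing after the first iteration, and each agent step lowers it by at least $c|\Delta|^2$.*

**Proof.** Write $\mathcal L=h(x)+\sum_k\rho_k\ell_k$, where
$$\ell_k=m_k(s_k)-\tfrac12|v_k|^2+\langle v_k,x-x_k\rangle+\tfrac12|x-x_k|^2 .$$
The upper bound in A1 gives
$$\mathcal L\ge f(x)+\sum_k\tfrac12(\rho_k-L_k)|x-x_k|^2. \tag{3.2}$$
Server steps do not increase $\mathcal L$.

For an exact agent step, put $b=V_k(s_k+\Delta)-V_k(s_k)$. The new value of $x-x_k$ is $b$, so
$$\ell_k^+-\ell_k=\big[m_k(s_k+\Delta)-m_k(s_k)-\langle v_k,\Delta\rangle\big]+|b|^2-\tfrac12|\Delta|^2 .$$
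Choose $\theta\in[\frac12,1)$ with $\alpha\le\theta$ and $\beta\le\theta/2$. The function $\frac\theta4|\cdot|^2-m_k$ is convex with a $\frac{3\theta}2$-Lipschitz gradient. The standard lower bound for its Bregman distance gives
$$\ell_k^+-\ell_k\le\big(\tfrac\theta4-\tfrac12\big)|\Delta|^2+|b|^2-\tfrac1{3\theta}\big|\tfrac\theta2\Delta-b\big|^2 .$$
The vector $b$ lies in the ball with diameter $[-\theta\Delta,\theta\Delta/2]$. The right side is convex in $b$, and on the boundary sphere it is affine in $\langle b,\Delta\rangle$. It is therefore largest at an endpoint of the diameter. The two endpoint values are $\frac12(2\theta+1)(\theta-1)|\Delta|^2$ and $\frac14(\theta+2)(\theta-1)|\Delta|^2$. This proves the decrease.

Differentiation gives
$$\nabla_{s_k}\ell_k=(I-2\nabla V_k)(x_k-x). \tag{3.3}$$
By (3.2) and (3.3), adding $\zeta$ to $s_k$ increases $\mathcal L$ by at most $C|\zeta|(1+|\zeta|)(1+\mathcal L-\inf_Xf)$. Since the errors are summable, $\mathcal L$ is bounded and $\sum|\Delta|^2<\infty$.

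By Lemma 3.2, $E(s^{(j)})\to0$, and the variation of $s$ within epoch $j$ tends to zero. Hence $x-x_k\to0$ along all steps, and $x^{t+1}-x^t\to0$. The remaining limit follows from $r(s)=\sum_kw_k(x_k-\nabla g_k(x_k)/\rho_k)$. ∎

**Proof of Theorem 2.1, part 1 and convergence in part 3.** Part 1 is Lemma 3.3. If $f$ is coercive, the iterates are bounded and their limit set is connected. This settles the case of isolated stationary points.

In the other two cases, let $\Phi(s)$ be the value of $\mathcal L$ at $x=r(s)$. This is the Douglas–Rachford envelope used in [2]. It is $C^1$, and it is semialgebraic or analytic. Put $\phi_j=\Phi(s^{(j)})-\lim_i\Phi(s^{(i)})$, and let $\delta_j$ be the largest step in epoch $j$. By Lemmas 3.2 and 3.3 and by (3.3),
$$\phi_j-\phi_{j+1}\ge c\delta_j^2,\qquad \|\nabla\Phi(s^{(j)})\|\le C\delta_j .$$
The Łojasiewicz inequality [16] states that each point $\hat s$ has a neighborhood on which $|\Phi-\Phi(\hat s)|^\theta\le C\|\nabla\Phi\|$, for some $\theta\in(0,1)$. Covering the compact limit set gives $\phi_j^\theta\le C\delta_j$ for large $j$. By concavity, $\phi_j^{1-\theta}-\phi_{j+1}^{1-\theta}\ge c\delta_j$. Thus $\sum_j\delta_j<\infty$, and Lemma 3.2 gives convergence. ∎

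### 3.2. Behavior near a strict saddle

Fix a strict saddle $x^*$ and its state $s_k^*=x^*+\nabla g_k(x^*)/\rho_k$. If $x^t\to x^*$, then $s^t\to s^*$ by Lemma 3.3.

Let $B_k=\nabla V_k(s_k^*)$ and $J=\nabla p(r(s^*))$. The matrix $J$ is symmetric and $0\preceq J\preceq I$. The linearized steps are
$$z\leftarrow Jr_d,\qquad d_k\leftarrow z+B_kd_k,\qquad\text{where } r_d=\sum_kw_k(I-2B_k)d_k .$$
Let $M_j$ be their product over epoch $j$. The $M_j$ are uniformly bounded by Lemma 3.1. Define the quadratic form
$$N(d)=\langle Jr_d,r_d\rangle-\sum_kw_k\langle(I-2B_k)d_k,(I-B_k)d_k\rangle .$$

**Lemma 3.4.** *There is $d^*$ with $N(d^*)>0$. There is also $c_1>0$ such that, for all $j$ and $d$,*
$$N(M_jd)\ge N(d)+c_1|N(d)|+c_1\|M_jd-d\|^2. \tag{3.4}$$

**Proof.** The matrix $A=I-\nabla^2g(x^*)/R$ is positive definite, and $JAa=\lambda a$ for some $a\ne0$ and $\lambda>1$. For $d_k^*=(I-B_k)^{-1}a$ we get $r_{d^*}=Aa$ and $N(d^*)=(\lambda-1)\langle Aa,a\rangle>0$.

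Consider a round that leads from $d$ to $d'$, with $z=Jr_d$. Put
$$G(u)=\sum_kw_k\langle(I-2B_k)u_k,\,2z-(I-B_k)u_k\rangle .$$
Then
$$N(d')-N(d)=G(d')-G(d)+\langle J(r_{d'}-r_d),r_{d'}-r_d\rangle\ge G(d')-G(d).$$
An agent step $\Delta=z-(I-B_k)d_k$ raises $G$ by $w_k\langle(I-2B_k)(I+B_k)\Delta,\Delta\rangle\ge c|\Delta|^2$.

The proof of Lemma 3.2 applies to the linear steps, whose residual is $(\hat Ed)_k=Jr_d-(I-B_k)d_k$. Therefore
$$N(M_jd)-N(d)\ge c\big(\|\hat Ed\|^2+\|M_jd-d\|^2\big).$$
The symmetric bilinear form of $N$ is $(u,d)\mapsto\sum_kw_k\langle(I-2B_k)u_k,(\hat Ed)_k\rangle$. It vanishes when $\hat Ed=0$. Hence $|N(d)|\le C\|\hat Ed\|^2$, and (3.4) follows. ∎

Let $F_j$ be the map given by epoch $j$ with fixed errors. For every $\eta>0$ there are a closed ball $U$ about $s^*$ and a number $\zeta_0>0$ such that, for all $j$ and all errors bounded by $\zeta_0$,
$$\|F_j(s)-F_j(s')-M_j(s-s')\|\le\eta\|s-s'\|\qquad(s,s'\in U). \tag{3.5}$$
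Indeed, by Lemma 3.1 the two runs stay near $s^*$, and within $C\|s-s'\|$ of each other, during the epoch. Their difference therefore obeys the linearized steps up to errors $o(1)\|s-s'\|$ as $U$ and $\zeta_0$ shrink. Applying Lemma 3.1 to the discrepancy, which starts at zero, gives (3.5).

**Lemma 3.5.** *Let $0<\kappa\le c_1^2/(2+c_1)$ and $\Psi(d)=N(d)-\kappa\|d\|^2$. If $U$ and $\zeta_0$ are small enough, the following holds for every $j$. Suppose two runs have the same errors, bounded by $\zeta_0$, from epoch $j$ on, and $s^{(i)},s'^{(i)}\in U$ for all $i\ge j$. Then $\Psi(s^{(j)}-s'^{(j)})\le0$.*

**Proof.** Combine (3.4) with $\|M_id\|^2\le(1+c_1/2)\|d\|^2+(1+2/c_1)\|M_id-d\|^2$. This gives
$$\Psi(M_id)\ge(1+c_1)\Psi(d)+\tfrac12\kappa c_1\|d\|^2 .$$
For small $\eta$, the last term absorbs the error in (3.5). So the differences $d^{(i)}=s^{(i)}-s'^{(i)}$ satisfy $\Psi(d^{(i+1)})\ge(1+c_1)\Psi(d^{(i)})$. They are bounded, so $\Psi(d^{(j)})\le0$. ∎

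**Proof of Theorem 2.3.** The first-order claims are in Lemma 3.3. For a strict saddle, choose $\kappa$ in Lemma 3.5 so small that $\Psi(d^*)>0$. Fix $j\ge2$, and fix the errors from epoch $j$ on, bounded by $\zeta_0$. The states $s^{(j)}$ for which all $s^{(i)}$, $i\ge j$, lie in $U$ form a closed set. It meets each line parallel to $d^*$ at most once, so it is null.

The state $s^{(j)}$ is independent of these errors, and it has a density. To see the latter, condition on all earlier errors except those in the last move of each agent in epoch $j-1$. Order these $K$ moves in time. Each $s_k^{(j)}$ is its own error plus a function of the preceding ones, and such a triangular map preserves Lebesgue measure.

Thus the event that $s^{(i)}\in U$ for all large $i$ has probability zero. The interiors of countably many such balls cover the states of all strict saddles. ∎

## 4. SADDLE AVOIDANCE WITHOUT ERRORS

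Now let $h=0$ and $X=\mathbb R^n$, with no errors. We must show that the $n$-dimensional family of runs indexed by $\xi$ cannot collapse into the thin sets of Lemma 3.5. A *linear epoch* is an epoch of steps
$$z\leftarrow\sum_kw_k(I-2B_k)d_k,\qquad d_k\leftarrow z+B_kd_k, \tag{4.1}$$
where $B_k$ is admissible and may be replaced after each move of agent $k$. The $M_j$ and the derivatives of the $F_j$ are of this form. Write
$$\bar d=\sum_kw_kd_k,\qquad \sigma(d)^2=\sum_kw_k|d_k-\bar d|^2,\qquad |d|_w^2=|\bar d|^2+\sigma(d)^2 .$$

When all $B_k$ vanish, a round replaces some of the $d_k$ by $\bar d$. We call this an *averaging round*. The next bound depends neither on the weights nor on the number of rounds. It is the reason the threshold is linear in $T$.

**Lemma 4.1.** *A finite sequence of averaging rounds in which every agent moves multiplies $\sigma^2$ by at most $1/2$.*

**Proof.** We may treat each coordinate separately, so let $n=1$. Put
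$$W(u)=\min\Big\{\sum_kw_k(d_k-u)_+,\ \sum_kw_k(u-d_k)_+\Big\}.$$
The first sum attains the minimum for $u\ge\bar d$, and the second for $u\le\bar d$. So $W$ is unimodal with its maximum at $\bar d$, and $\sigma^2=2\int W$.

No round increases $W(u)$. If $u\ge\bar d$, the agents that move contribute nothing to the first sum afterwards. The case $u\le\bar d$ is symmetric.

Let $W_i$ be this function after $i$ rounds, and let $\Pi$ be the maximum of the final one. Let $[a,b]$ be the smallest interval containing all the means that occur. If $a$ is the mean after $i$ rounds, then $W_0(a)\ge W_i(a)=\max W_i\ge\Pi$. Likewise $W_0(b)\ge\Pi$. By unimodality, the initial variance is at least $2(b-a)\Pi$.

All final values lie in $[a,b]$, and they satisfy $\sum_kw_k(d_k-\bar d)_+=\sum_kw_k(\bar d-d_k)_+=\Pi$. So the final variance is at most $(b-\bar d)\Pi+(\bar d-a)\Pi=(b-a)\Pi$. ∎

**Lemma 4.2.** *Under Assumptions A and B there are closed cones $\mathcal K_1,\mathcal K_2$, not necessarily convex, with $\mathcal K_1\setminus\{0\}\subset\operatorname{int}\mathcal K_2$ and the following properties.*

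*(a) Every nonzero $d\in\mathcal K_2$ has $\bar d\ne0$.*

*(b) Every linear epoch maps $\mathcal K_i\setminus\{0\}$ into itself, for $i=1,2$.*

*(c) The derivative of $\xi\mapsto s^{(1)}$ maps nonzero vectors into $\mathcal K_1\setminus\{0\}$.*

**Proof.** Differentiate the first round in a direction $a\ne0$. The first move of agent $k$ gives $d_k=a$, and later moves give $a+B_kd_k$. So the vectors in (c) satisfy
$$|d_k-a|\le\frac{\varepsilon}{1-\varepsilon}|a|, \tag{4.2}$$
and $d_k=a$ when $T=1$.

*Case B1.* An epoch is one full iteration. With $b_k=B_kd_k$, its output $d^+$ has mean $\bar d-\bar b$, and $\sigma(d^+)=\sigma(b)$. Put $Q(d)=|\bar d|^2-\sigma(d)^2$, and choose $\theta\ge1/2$ with $\alpha<\theta<1-\beta$. Expanding the means and the deviations separately gives
$$\begin{aligned}Q(d^+)-\theta^2Q(d)={}&2\theta\sum_kw_k\langle b_k+\theta d_k,(1-\theta)d_k-b_k\rangle\\&+(2\theta+1)|\bar b-(1-\theta)\bar d|^2+(2\theta-1)\,\sigma(b+\theta d)^2 .\end{aligned}$$
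The sum over $k$ is at least $(\theta-\alpha)(1-\theta-\beta)|d|_w^2$. Also $|d^+|_w\le C|d|_w$. Hence, for some $c'\in(0,1)$,
$$d\ne0,\ Q(d)\ge0\quad\Longrightarrow\quad d^+\ne0,\ Q(d^+)\ge c'|d^+|_w^2. \tag{4.3}$$
Take $\mathcal K_2=\{Q\ge0\}$ and $\mathcal K_1=\{Q\ge c'|\cdot|_w^2\}$.

*Case B2.* In a round that starts at $d$, we have $|z-\bar d|\le2\varepsilon|d|_w$. An agent that moves, once or several times, ends within $\varepsilon|d_k|+\varepsilon|z|/(1-\varepsilon)$ of $z$. So the round is an averaging round plus a perturbation $u$, supported on the agents that move, with $|u|_w\le5\varepsilon|d|_w$. For an averaging round with any perturbation $u$ having this support,
$$\sigma(d^+)^2+|\bar d^+-\bar d|^2=\sum_kw_k|d_k^+-\bar d|^2\le\sigma(d)^2+|u|_w^2. \tag{4.4}$$

Let $\eta=1/(8\sqrt T)$ and $Q(d)=\eta^2|\bar d|^2-\sigma(d)^2$. Start an epoch at $d^0$ with $|\bar d^0|=1$ and $\sigma(d^0)\le\eta$. Split the current vector as $d'+d''$. Here $d'$ evolves from $d^0$ by averaging alone, while $d''$ starts at zero and receives the perturbations. Let $\omega^2$ be the sum of $|u|_w^2$ so far. There are at most $T$ rounds, so (4.4) and the Cauchy–Schwarz inequality give
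$$\sigma(d')\le\eta,\qquad|\bar d'-\bar d^0|\le\tfrac18,\qquad\sigma(d'')\le\omega,\qquad|\bar d''|\le\sqrt T\,\omega .$$
As long as $\omega\le\eta/8$, these bounds give $|d|_w\le5/4$. After the next round we then still have $\omega\le\sqrt T\cdot5\varepsilon\cdot\frac54\le\eta/8$. Thus both bounds hold throughout the epoch. At its end, Lemma 4.1 gives
$$\sigma(d)\le\eta/\sqrt2+\eta/8<0.84\,\eta,\qquad|\bar d|\ge1-\tfrac18-\tfrac1{64}>0.85 .$$
So (4.3) holds for the epoch, and we define the cones as in case B1. By (4.2), the vectors in (c) satisfy $\sigma(d)\le\eta|\bar d|/2$. They lie in $\mathcal K_1$ once $c'$ is small.

*Case B3.* For $\Lambda\in[2,3]$, call $a,b\in\mathbb R^n$ *related* if
$$|a|^2+|b|^2\le(\Lambda+\Lambda^{-1})\langle a,b\rangle .$$
The vectors related to $a$ form the ball with center $\frac12(\Lambda+\Lambda^{-1})a$ and radius $\frac12(\Lambda-\Lambda^{-1})|a|$. Their norms lie in $[|a|/\Lambda,\Lambda|a|]$, and they include all vectors within $(1-\Lambda^{-1})|a|$ of $a$.

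Let $\mathcal K(\Lambda)$ consist of the $d$ whose blocks are pairwise related. For nonzero $d\in\mathcal K(\Lambda)$, all $\langle d_j,d_k\rangle$ are positive. This gives (a), and it shows that $\mathcal K(2)\setminus\{0\}\subset\operatorname{int}\mathcal K(\Lambda)$ for $\Lambda>2$.

We claim that each round preserves $\mathcal K(\Lambda)\setminus\{0\}$ if
$$3\varepsilon\Lambda\le w(1-\Lambda^{-1}). \tag{4.5}$$
Let the round start at $d$, and put $\tau=\min_k|d_k|$. By convexity of the balls, every vector within $w(1-\Lambda^{-1})\tau$ of $\bar d$ is related to all the old blocks.

Suppose all values produced so far in the round are related to the old blocks. Then these values and the old blocks have norms in $[\tau/\Lambda,\Lambda\tau]$. The next value is within $3\varepsilon\Lambda\tau$ of $\bar d$, so it too is related to the old blocks. Since $w\le1/2$, two new values differ by at most $2\varepsilon\Lambda\tau\le(1-\Lambda^{-1})\tau/3$. They are therefore related to each other, which proves the claim.

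As $\varepsilon<w/12$, condition (4.5) holds for $\Lambda=2$ and for some $\Lambda'\in(2,3]$. Take $\mathcal K_1=\mathcal K(2)$ and $\mathcal K_2=\mathcal K(\Lambda')$. Property (c) follows from (4.2), whose right side is less than $|a|/23$. ∎

**Lemma 4.3.** *There is $C$ such that $\|M\|\le C\|M|_{\mathcal T}\|$ for every product $M$ of linear epochs and every $n$-dimensional subspace $\mathcal T\subset\mathcal K_1$.*

**Proof.** By compactness there are $\gamma\in(0,1)$ and $C'$ with two properties. First, $u+d\in\mathcal K_2\setminus\{0\}$ whenever $u\in\mathcal K_1$, $\|u\|\ge1$ and $\|d\|\le\gamma$. Second, $\|u\|\le C'|\bar u|$ on $\mathcal K_2$.

Let $\Gamma=\|M|_{\mathcal T}\|$ and $\|d\|\le\gamma$. By (a) and (b), the map $u\mapsto\overline{Mu}$ is a bijection from $\mathcal T$ to $\mathbb R^n$. Choose $u\in\mathcal T$ with $\overline{M(u+d)}=0$. Then $u+d\notin\mathcal K_2\setminus\{0\}$, so $\|u\|<1$. Hence $|\overline{Md}|\le\Gamma$.

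For a unit vector $u_0\in\mathcal T$ we have $M(u_0+d)\in\mathcal K_2$, so $\|M(u_0+d)\|\le2C'\Gamma$. Therefore $\|Md\|\le(2C'+1)\Gamma$. ∎

**Proof of Theorem 2.1, part 2.** Fix a strict saddle, and let $M=M_{j+m-1}\cdots M_j$. By (3.4), $N(Md^*)\ge(1+c_1)^mN(d^*)$. By Lemma 4.3, every $n$-dimensional subspace $\mathcal T\subset\mathcal K_1$ then contains a unit vector $u$ with $\|Mu\|^2\ge c(1+c_1)^m$. Summing (3.4) along the orbit of $u$ gives
$$N(Mu)\ge-C+\frac{c_1}m\big(\|Mu\|-1\big)^2 .$$
Fix $m$, independently of $j$ and $\mathcal T$, so large that $\|Mu\|\ge1$ and $N(Mu)\ge\frac{c_1}{2m}\|Mu\|^2$. Choose $\kappa\le c_1/(4m)$ in Lemma 3.5, so that $\Psi(Mu)\ge c_1/(4m)$. By (3.5), we can shrink $U$ so that $\Psi(M'u)>0$ whenever $M'$ is the derivative of the same $m$ epochs along states in $U$.

Let $Z_j$ be the closed set of $\xi$ for which $s^{(i)}\in U$ for all $i\ge j$, and take $\xi\in Z_j$. By Lemma 4.2, the range of $\partial s^{(j)}/\partial\xi$ is an $n$-dimensional subspace of $\mathcal K_1$. Hence there is $a\in\mathbb R^n$ with
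$$\Psi\Big(\frac{\partial s^{(j+m)}}{\partial\xi}\,a\Big)>0 .$$
By continuity and homogeneity, $\Psi\big(s^{(j+m)}(\xi')-s^{(j+m)}(\xi)\big)>0$ for all $\xi'$ close to $\xi$ in an open cone with vertex $\xi$. By Lemma 3.5, these $\xi'$ are not in $Z_j$. So $Z_j$ has no Lebesgue density point, and it is null.

The interiors of countably many balls $U$ cover the states of all strict saddles. Taking the union over these balls and over $j$ proves part 2 for the fixed schedule. Fubini's theorem gives it for the randomized rule. The second-order claim in part 3 follows. ∎

## 5. COUNTEREXAMPLES

We now prove Theorem 2.2. Here $w_k=1/K$, $\alpha=\mu/(\rho-\mu)$ and $\beta=L/(\rho+L)$. The reformulation (3.1) needs only $\rho>\mu$.

A *word* is a finite sequence of iterations of the form (4.1) with the following properties.

- Each iteration selects the server and at least one agent.
- All $B_k$ are symmetric with spectrum in $(-\alpha,\beta)$, and $B_k$ changes only after a move of agent $k$.
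- The first and last iterations select all agents and have all $B_k=0$. Each of them acts as $P:d\mapsto(\bar d,\dots,\bar d)$.

**Lemma 5.1.** *Suppose a word maps $(e_1,\dots,e_1)$ to zero. Then the algorithm can be trapped under the schedule that consists of one full iteration, $n$ copies of the schedule of the word, and full iterations thereafter. It can also be trapped with positive probability under the randomized rule of Theorem 2.2.*

**Proof.** *A zero product.* The word acts as $d\mapsto(G\bar d,\dots,G\bar d)$ with $G$ singular. Conjugating all $B_k$ by an orthogonal matrix $O$ replaces $G$ by $OGO^\top$. We can choose $O$ so that the new kernel meets any given nonzero subspace nontrivially. Hence a concatenation of $n$ conjugates is the zero map. Let $\ell$ be its length, and assign it to iterations $2,\dots,\ell+1$.

*A reference run.* Begin with the identical smooth costs
$$g_k(u)=\delta\Big(\varphi(u_1)+\psi(u_2)+\tfrac12\sum_{i\ge3}u_i^2\Big). \tag{5.1}$$
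Here $\varphi$ is even and coercive, has a bounded second derivative, and equals $-u_1^2/2$ near zero. The function $\psi$ is even and convex, equals $u_2^2/2$ near zero, and is affine on $[1,\infty)$. The origin is a nondegenerate strict saddle. Take $\delta>0$ so small that the Hessian eigenvalues lie in $(-\mu,L)$, and that these costs satisfy A2 and B3 with their own constants.

Start from $y^0=0$ and $x_k^0=Se_2$, with $S$ so large that the first $\ell+1$ iterations take place in $\{u_2>1\}$. The run stays on the $u_2$-axis. In iterations $2,\dots,\ell+1$, a selected agent sets $x_k=x$. The server sets $x$ to the mean of the $x_k$ minus a fixed positive multiple of $e_2$. By induction, each new $x$ lies strictly below all current $x_k$. So the successive positions of each agent are distinct.

After iteration $\ell+1$ all agents coincide. Later iterations are proximal point steps, which decrease along the axis to the origin.

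*Changing the Hessians.* For $1\le t\le\ell$, let $B$ be the matrix assigned to agent $k$ in iteration $t+1$. We change the Hessian of $g_k$ near $q=x_k^t$ from its constant value $H$ to $H'=\rho B(I-B)^{-1}$. These prescriptions are consistent, because $B$ changes only after a move. The spectrum of $H'$ lies in $(-\mu,L)$.

To make the change, add to $g_k$ the function
$$\tfrac12\,\chi(\log|u-q|)\,\langle(H'-H)(u-q),u-q\rangle .$$
Here $\chi:\mathbb R\to[0,1]$ is smooth, equals one near $-\infty$, and vanishes beyond the logarithm of a small radius. The new Hessian is
$$(1-\chi)H+\chi H'+O(|\chi'|+|\chi''|).$$
A long transition interval makes the last term as small as we like, so A1 is preserved. Choose the balls of each agent to be disjoint, and to miss the segment from $0$ to $x^{\ell+1}$.

The gradients along the reference run are unchanged, so the run is unchanged. Near it, $s^{\ell+1}$ is now an affine function of $s^1$ whose linear part is the zero product. Thus all starting points in an open set merge with the reference run and converge to the origin.

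*The randomized rule.* Any finite initial part of this schedule occurs with positive probability. Take it so long that the state is close to the origin. For the costs (5.1), the axis is invariant, and the origin is the only stationary point and the strict minimizer of $f$ on it. By (3.2) and Lemma 3.3, the run stays away from the modified balls and converges to the origin under almost every continuation. ∎

**Proof of Theorem 2.2.** *Case $\rho<\rho^*$.* This inequality is equivalent to $\max\{\alpha,\beta\}>1-\beta$. So we can choose $b,\lambda\in(-\alpha,\beta)$ with $|\lambda|>1-b$. Let $A=e_1e_2^\top+e_2e_1^\top$. Let $a_1,\dots,a_K$ be real numbers with mean zero and mean square one.

After $P$, apply the following full iterations to $(e_1,\dots,e_1)$.

1. One iteration with $B_k=\tau a_kA$, for a small $\tau>0$. It gives $d_k=e_1+\tau a_ke_2$.
2. Then $m$ iterations with $B_k=\operatorname{diag}(b,\lambda,0,\dots,0)$. They give $d_k=(1-b)^me_1+\tau\lambda^ma_ke_2$.
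3. One iteration with $B_k=\tau'a_kA$. It gives the mean $\big((1-b)^m-\tau\tau'\lambda^m\big)e_1$.

The mean vanishes for $\tau'=\tau^{-1}\big((1-b)/\lambda\big)^m$. For large $m$, the matrices $\tau'a_kA$ have spectrum in $(-\alpha,\beta)$. Appending $P$ gives a word as in Lemma 5.1. All its iterations are full, so this proves all three parts when $\rho<\rho^*$.

*Case $\rho\ge\rho^*$.* Put $m=\min\{K,T\}$ for part 2 and $m=K$ for part 3. Then $L\le\rho<c_0mL$. Let $\lceil4K/m\rceil$ agents rest, and let $\nu\in[4/m,5/m]$ be their fraction. We have
$$\nu<5c_0,\qquad\beta\ge\frac L{2\rho}>\frac{\nu}{10c_0}. \tag{5.2}$$

Identify the span of $e_1,e_2$ with $\mathbb C$, with $e_1=1$. After $P$, the resting agents keep $d_k=1$ and $B_k=0$. The others move at every iteration and share a value $d\in\mathbb C$ and a matrix $B$.

If $d\ne0$ and $\theta\in\mathbb C$ satisfies $|\theta|^2<\beta\operatorname{Re}\theta$, we can arrange $Bd=\theta d$. Take $B=bb^\top/\langle b,d\rangle$, where $b$ is $\theta d$ viewed as a real vector. Its only nonzero eigenvalue is $|\theta|^2/\operatorname{Re}\theta\in(0,\beta)$. The choice $B=0$ gives $\theta=0$. One iteration then reads
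$$d^+=(1-\nu)d-(1-2\nu)\theta d+\nu. \tag{5.3}$$

Let $j$ be the least integer with $(1-\nu)^{-j}\ge5/4$, and put $d_*=1-(1-\nu)^{-j}$. For small $\nu$ we have $j\le1/\nu$ and $d_*\in[-\frac12,-\frac14]$. Put
$$q=\Big\lfloor\frac1{20\nu}\Big\rfloor,\qquad\lambda=\frac{\log|d_*|+\mathrm i\pi}q .$$
We steer $d$ along the spiral $1,e^\lambda,\dots,e^{q\lambda}=d_*$. By (5.3), this requires
$$(1-2\nu)\theta=1-e^\lambda-\nu+\nu/d .$$
On the spiral $|d|\ge1/4$, so $|\nu/d-\nu|\le5\nu$. Also $1-e^\lambda=-\lambda+O(\nu^2)$, with $\operatorname{Re}(-\lambda)\ge20\nu\log2>13.8\nu$ and $|\lambda|\le69\nu+O(\nu^2)$. For small $\nu$ it follows that $\operatorname{Re}\theta\ge8\nu$ and $|\theta|\le80\nu$. By (5.2), all of this holds, together with
$$|\theta|^2/\operatorname{Re}\theta\le800\nu<\beta,$$
when $c_0$ is a small enough absolute constant.

Next take $j-1$ iterations with $\theta=0$. Each multiplies $1-d$ by $1-\nu$, so we reach $d=1-(1-\nu)^{-1}$. The mean $(1-\nu)d+\nu$ is now zero, and appending $P$ gives a word as in Lemma 5.1.

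The word has at most $q+j\le2/\nu\le m/2$ consecutive iterations that are not full. In part 2 this is less than $T$, so the schedule of Lemma 5.1 is EC with period $T$. Parts 2 and 3 follow. ∎

**Remark 5.1.** With a convex constraint, no penalty suffices. Let $n=2$, take the costs (5.1), and let $X=\{u:|u_1|+u_2\le3\}$ and $y^0=0$. All $\xi$ in an open set project onto the vertex $(0,3)$. From there the run stays on the $u_2$-axis, by symmetry. By Lemma 3.3 it converges to the origin, which is a strict saddle in the interior of $X$.
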